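# The Price of Forwarding: Cascades on Which Recursive Sylvester Designs Are Exponentially Fragile

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven forwarding method of Mao, Williams, Mylvaganam and Scarciotti stabilises a cascade of $N$ linear subsystems, under local rank conditions, from a number of noise-free samples that does not grow with $N$. We show that its tolerance to noise can be exponentially worse than that of another static law using the same data. We consider single-input discrete-time cascades, bounded data and worst-case process noise, and prove two obstructions. The first concerns cascades that begin with $n$ copies of a stable stage that is not all-pass, have no later pole at a zero of that stage, and end with an oscillator. If the upstream gains do not depend on the oscillator, forwarding tolerates only noise $e^{-\Omega(n)}$, outside a set of frequencies of arbitrarily small measure. The second concerns a class of scalar cascades ending with an integrator. There, every stage-by-stage forwarding law tolerates only noise $e^{-\Omega(N)}$, even if its gains are optimised with full knowledge of the system. Both classes contain explicit cascades on which feedback from the last stage alone tolerates noise $\Omega(1/N)$ with $O(1)$ samples.

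**Index Terms.** Data-driven control, cascade stabilisation, forwarding, fundamental limitations, robust control, Sylvester equation.

## I. Introduction

The *forwarding law*

$$u=K_1x_1+H(x_2-\Upsilon x_1),\qquad \Upsilon(A_1+B_1K_1)-A_2\Upsilon=B_2,\tag{1}$$

stabilises two linear systems in series, one after the other. The Sylvester equation makes the closed loop block triangular, so the second step leaves the eigenvalues assigned in the first step where they are. The construction comes from nonlinear control [2], and its linear theory is developed in [3]–[5].

Mao *et al.* [1] compute (1) directly from data, building on [6], and iterate it along a cascade of $N$ stages. For stages of bounded dimension, their rank conditions call for $O(1)$ samples, against order $N$ for a design that ignores the structure. Their noise analysis covers $N=2$, where their experiments show robustness similar to that of the unstructured design. This leaves open how much noise the method can tolerate when $N$ is large.

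In this article we show that the answer can be exponentially small on cascades that are otherwise easy to stabilise. The bounds apply to the control law itself, with every Sylvester equation solved exactly. Sharper error estimates and less conservative matrix inequalities therefore cannot remove them. In our examples, *deleting* the term $\Upsilon x_1$ from (1) raises the tolerance from exponentially small to order at least $1/N$. The law that remains is a low-gain regulator of the kind introduced by Davison [7].

*Limits of Stabilisation from Data:* The closest lower bounds are those of Tsiamis *et al.* [8] and Zeng *et al.* [9], who construct systems on which every static design needs exponentially many samples. Static and dynamic feedback are compared in [10], and short and long experiments in [11]. Ill-conditioning is known for single-input pole placement [12] and for solutions of Sylvester equations [13]. The robustness of predictor feedback, which is forwarding through a delay line, is studied in [14]. Forwarding and low-gain designs are both derived in [5]. To our knowledge, no earlier result separates the best forwarding law exponentially from other static laws on the same plant.

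The proofs borrow three ideas. These are the conformal-mapping treatment of gain margins [15], the use of logarithmic integrals for strings of systems [16], and the comparison of real spectra through their moments, as in [17].

**Contributions.** All results concern single-input cascades with bounded stage matrices.

- **(I)** Suppose that a cascade begins with $n$ copies of a stable, non-all-pass stage, has no later pole at a zero of that stage, and ends with an oscillator. If the upstream gains are chosen without knowing the oscillator, we prove that forwarding has stability radius $e^{-\Omega(n)}$ for most frequencies. This persists if a small multiple of $n$ eigenvalues may be reassigned (Theorem 3).
- **(II)** Suppose that the stages are scalar and uniformly stable, except for a final integrator, and that a leading fraction of them have poles that are negative and bounded away from zero. We prove that *every* stage-by-stage forwarding law has stability radius $e^{-\Omega(N)}$ (Theorem 4).
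- **(III)** In each class we construct cascades on which a static law tolerates noise $\Omega(1/N)$ with a constant number of samples. Two samples suffice in the scalar case (Theorem 5 and Corollary 6).
- **(IV)** For the scalar example we show that the best forwarding radius is $e^{-\Theta(N)}$, and that $1/N$ is optimal among static laws up to a factor $\log N$ (Theorem 7).

**Organisation.** Section II defines forwarding laws and noise tolerance. Section III converts robustness into frequency-domain bounds. Section IV contains the main results and an example. Section V concludes.

**Notation.** The symbol $\iota$ is the imaginary unit, $e_j$ is a coordinate vector, and $\log^-y=\max(0,-\log y)$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is the largest absolute row sum. A square matrix is Schur if its eigenvalues lie in the open unit disc. Eigenvalues are counted with multiplicity.

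## II. Preliminaries

In this section we recall the forwarding recursion and relate noise in the data to uncertainty in the stage matrices.

### A. Sylvester Equation and Forwarding

Consider the cascade

$$x_i(k+1)=A_ix_i(k)+B_ix_{i-1}(k),\qquad i=1,\dots,N,\tag{2}$$

with real matrices and scalar input $x_0=u$. Write $\theta=(A_i,B_i)_{i\le N}$ and $\|\theta\|=\max_i\|[A_i\ B_i]\|_\infty$. Nominal cascades are assumed to satisfy $\|\theta\|\le5$. A static law is $u=Kx=\sum_iK_ix_i$.

Forwarding starts from a gain $K^{(1)}=H_1$ for the first stage. Let $F_{i-1}$ and $\bar B_{i-1}$ be the closed-loop and input matrices of the first $i-1$ stages under $K^{(i-1)}$. Provided that $F_{i-1}$ and $A_i$ share no eigenvalue, one selects a gain $H_i$ and sets

$$\Upsilon_{i-1}F_{i-1}-A_i\Upsilon_{i-1}=[\,0\ \ B_i\,],\qquad K^{(i)}=[\,K^{(i-1)}-H_i\Upsilon_{i-1}\ \ \ H_i\,].\tag{3}$$

We call $K^{(N)}$ a *stage-by-stage forwarding law* for $\theta$. This is the law of [1, Sec. IV-D], written in the original coordinates. One may also merge consecutive stages before applying (3). Replacing $x_i$ by $x_i-\Upsilon_{i-1}x_{1:i-1}$ makes $F_i$ block triangular, and so

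$$\det(zI-F_i)=\det(zI-F_{i-1})\,\det(zI-A_i+\Upsilon_{i-1}\bar B_{i-1}H_i).\tag{4}$$

This factorisation is the only property of forwarding used in our two obstructions.

### B. Noise Tolerance and Stability Radius

A *record* consists of samples from one or more runs. Let the columns of $D_i$ be the samples of $\operatorname{col}(x_i(k),x_{i-1}(k))$, and let those of $X_{i,+}$ be the corresponding $x_i(k+1)$. The record is *normalised* if all entries of all $D_i$ have modulus at most one.

For $\varepsilon\in(0,1]$, a cascade $\theta'$ is *$\varepsilon$-consistent* if all entries of $X_{i,+}-[A_i'\ B_i']D_i$ have modulus at most $\varepsilon$, for every $i$. Thus $\theta'$ could have produced the record under process noise of size $\varepsilon$. Following the informativity viewpoint [18], we say that $K$ *tolerates* $\varepsilon$ on the record if it stabilises every $\varepsilon$-consistent cascade.

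The *stability radius* $\varrho(\theta,K)$ is the supremum of those $\varepsilon\in[0,1]$ for which $K$ stabilises every $\theta'$ with $\|\theta'-\theta\|\le\varepsilon$. It is zero if $K$ does not stabilise $\theta$. The perturbations are real, constant in time, and preserve the cascade structure.

**Lemma 1.** *(i) If $K$ tolerates $\varepsilon$ on a normalised noise-free record of $\theta$, then $\varepsilon\le\varrho(\theta,K)$.*

*(ii) Suppose that $\theta$ is $\varepsilon$-consistent and that each $D_i$ has a right inverse whose entries have absolute sum at most $\beta$. If $2\beta\varepsilon<\varrho(\theta,K)$, then $K$ tolerates $\varepsilon$.*

*Proof.* Put $E_i=[A_i'-A_i\ \ B_i'-B_i]$. In (i), $\|\theta'-\theta\|\le\varepsilon$ bounds the entries of $E_iD_i$ by $\varepsilon$, so $\theta'$ is $\varepsilon$-consistent. In (ii), consistency of $\theta'$ bounds these entries by $2\varepsilon$. Multiplying by the right inverse gives $\|E_i\|_\infty\le2\beta\varepsilon$. ∎

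**Remark 1.** On a noise-free record of $\theta$, the procedures of [1, Secs. IV-B to IV-D], including the noise-robust one, return forwarding laws for $\theta$. If the record is normalised and $\varepsilon>\varrho(\theta,K)$, some cascade produces that same record under noise of size $\varepsilon$ and is not stabilised by $K$. A bound on $\varrho$ therefore limits every extension of the method that still returns a forwarding law on exact data, whatever the length of the record.

## III. Sensitivity Bounds from the Stability Radius

This section shows that a law with a given stability radius has bounded sensitivity at every link of the cascade.

Let $\chi$ and $p$ be the open- and closed-loop characteristic polynomials, of degree $d$. Put $\Phi_i=(zI-A_i)^{-1}B_i\cdots(zI-A_1)^{-1}B_1$, so that $p=\chi\,(1-\sum_iK_i\Phi_i)$. For $0\le j<N$, define

$$r_j=-\chi\sum_{i>j}K_i\Phi_i,\qquad S_j=1-\frac{r_j}{p}.$$

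Then $r_j$ is a polynomial, $S_0=\chi/p$, and

$$\deg r_j\le d-j-1,\qquad \prod_{i>j}\det(zI-A_i)\ \text{ divides }\ p-r_j.\tag{5}$$

Multiplying $B_{j+1}$ by $1+t$ changes $p$ into $p+tr_j$.

Given $n<N$, we factor $\chi=hgo$. Here $h$ is the characteristic polynomial of stages $1,\dots,n$, $g$ is that of stages $n+1,\dots,N-1$, and $o$ is that of stage $N$.

**Lemma 2.** *Suppose that $\varrho(\theta,K)\ge32M^{-1/2}$, so that in particular $M\ge1024$. Then $p$ has no zero in $|z|\ge1-1/M$, and in this region*

$$|S_j|\le M,\qquad|1-S_j|\le M\qquad(0\le j<N).\tag{6}$$

*If $o$ has degree at most two and its roots lie on the unit circle, then in the same region*

$$|hg/p|\le M^3.\tag{7}$$

*Proof.* Let $s=2M^{-1/2}$ and $t\in[-s,s]$. Multiply $B_{j+1}$ by $1+t$, and then multiply all stage matrices by $1+s$. The cascade moves by at most $5((1+s)^2-1)\le15s<\varrho(\theta,K)$, so it remains stabilised. The second operation multiplies the closed-loop matrix by $1+s$. Hence $p+tr_j$ has no zero in $|z|\ge1/(1+s)$.

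It follows that

$$f(w)=s\,\frac{r_j}{p}\Big(\frac1{(1+s)w}\Big)$$

is analytic in the unit disc, vanishes at $0$, and omits $(-\infty,-1]\cup[1,\infty)$. The map $w\mapsto2w/(1+w^2)$ sends the disc conformally onto the complement of these two rays. Schwarz's lemma therefore gives

$$|f(w)|\le\frac{2|w|}{1-|w|^2}\le\frac1{1-|w|}.\tag{8}$$

If $|z|\ge1-s/4$, the corresponding $w$ satisfies $|w|\le1/(1+s/2)$. Thus $|r_j/p|\le(1+2/s)/s\le3/s^2$. Since $M=4/s^2$ and $1/M\le s/4$, this proves (6).

On the circle $|z|=1-1/M$ we have $|o|\ge M^{-2}$, so $|hg/p|=|S_0/o|\le M^3$. The function $hg/p$ is analytic outside this circle and vanishes at infinity. The maximum principle gives (7). ∎

We also need a form of Bode's integral. Let $f$ be rational, with $f(\infty)=1$ and $|f|\le e^\Lambda$ on $|z|\ge1$. Jensen's inequality says that $\log|f|$ has nonnegative mean on the unit circle. Consequently

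$$\int_{-\pi}^{\pi}\log^-|f(e^{\iota\phi})|\,d\phi\le2\pi\Lambda.\tag{9}$$

## IV. Limits of Cascade Stabilisation by Forwarding

We first treat gains computed in sequence, as in [1], and then gains chosen with full knowledge of the cascade. Afterwards we show that other static laws can avoid both obstructions.

### A. Gains Computed in Sequence

In [1], $H_i$ is obtained from a matrix inequality involving only the input and the data of stages $1,\dots,i$. In an open-loop experiment these data do not depend on later stages. We exploit this by varying the last stage only.

**Assumption 1.** The cascades $\theta_\omega$, $\omega\in(0,\pi)$, have the following form.

- (a) The first $n<N$ stages are copies of a single-input single-output system $(\hat A,\hat B,\hat C)$. That is, $A_i=\hat A$ for $i\le n$, $B_1=\hat B$, $B_i=\hat B\hat C$ for $2\le i\le n$, and $B_{n+1}=b\hat C$ for a column $b$.
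- (b) The matrix $\hat A$ is Schur, and $G(z)=\hat C(zI-\hat A)^{-1}\hat B$ does not have constant modulus on the unit circle.
- (c) No root of the polynomial $\det(zI-\hat A)G(z)$ is an eigenvalue of $A_{n+1},\dots,A_{N-1}$.
- (d) $A_N=\Omega=\begin{bmatrix}\cos\omega&-\sin\omega\\ \sin\omega&\cos\omega\end{bmatrix}$, and no other matrix depends on $\omega$.

The number, dimensions and stability of the intermediate stages are unrestricted.

**Theorem 3.** *Suppose that Assumption 1 holds and let $\eta>0$. There is $c>0$, depending only on $G$ and $\eta$, with the following property. Let $K_\omega$, for $\omega$ in a set $\mathcal I\subset(0,\pi)$, be static laws whose closed-loop polynomials factor as*

$$p_\omega=p_*q_\omega,\qquad\deg q_\omega=m\le cn,$$

*where $p_*$ is monic and independent of $\omega$. Then*

$$\varrho(\theta_\omega,K_\omega)<32e^{-cn/2}$$

*for all $\omega\in\mathcal I$ outside a set of measure at most $\eta$.*

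*Proof.* Let $\Gamma=\max_{|z|=1}|G(z)|$. The function $|G(e^{\iota\omega})|^2$ is real analytic and nonconstant, so it attains its maximum at finitely many points of the circle. Choose $\gamma>0$ such that

$$U=\{\omega\in(0,\pi):|G(e^{\iota\omega})|>e^{-2\gamma}\Gamma\}$$

has measure at most $\eta/2$. Choose an arc $J$ of the unit circle, of positive length, on which $|G|\ge e^{-\gamma}\Gamma$. The constants $C_1,C_2,C_3$ below depend only on $J$.

Put $L=cn$ and $M=e^L$. Let $E$ be the set of $\omega\in\mathcal I$ with $\varrho(\theta_\omega,K_\omega)\ge32M^{-1/2}$. We may assume that $E$ is nonempty, so $L\ge1$. Fix $\omega_0\in E$ and take any $\omega\in E$. Write $W_\omega$ for the sensitivity $S_n$ of $(\theta_\omega,K_\omega)$. On $p,q,o,W$ and $R$ below, the subscript $0$ stands for $\omega_0$.

*(Comparison of two frequencies.)* By (a), the polynomial $r_n$ equals $\nu R_\omega$, where $\nu=hG^n$ and $R_\omega$ are polynomials and $\deg R_\omega\le\deg g+1$. By (5), $go_\omega$ divides $p_\omega-\nu R_\omega$. Since $p_\omega q_0=p_0q_\omega$, it follows that $g$ divides $\nu(R_\omega q_0-R_0q_\omega)$. By (c), $g$ and $\nu$ are coprime. Hence

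$$R_\omega q_0-R_0q_\omega=gP$$

for a polynomial $P$ of degree at most $m+1$, and

$$W_0-W_\omega=\frac{G^n\,hg\,P}{p_*q_0q_\omega}.\tag{10}$$

*(Bound on $P$.)* Let $V=hgo_0/p_0$, which is the sensitivity $S_0$ at $\omega_0$. The right-hand side of (10) equals $G^nVP/(o_0q_\omega)$. On the unit circle, $|o_0|\le4$ and $|q_\omega|\le2^m$, while (6) gives $|W_0-W_\omega|\le2M$. Thus, almost everywhere on $J$,

$$\log|P|\le\gamma n-n\log\Gamma+L+(m+3)\log2+\log^-|V|.$$

By (6) and (9), the integral of $\log^-|V|$ over $J$ is at most $2\pi L$.

The function $\xi\mapsto\log(1+|\xi|)-\operatorname{mean}_{z\in J}\log|z-\xi|$ is continuous on $\mathbb C$ and tends to zero at infinity. It is therefore bounded above by some $C_1>0$. If $P\ne0$, summing over its roots gives

$$\max_{|z|=1}\log|P|\le\operatorname{mean}_J\log|P|+C_1(m+1).$$

Combining these estimates, we obtain

$$\max_{|z|=1}|P|\le\Gamma^{-n}\exp\big(\gamma n+C_2(L+m)\big),\tag{11}$$

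which also holds if $P=0$.

*(Evaluation at the oscillator pole.)* Let $\lambda=e^{\iota\omega}$. Since $o_\omega(\lambda)=0$, (5) gives $W_\omega(\lambda)=0$. Hence (10) yields

$$W_0(\lambda)q_0(\lambda)=G(\lambda)^n\,\frac{hg}{p_\omega}(\lambda)\,P(\lambda).$$

If $\omega\notin U$, then (7) and (11) bound the modulus of this expression by $\exp(-\gamma n+C_3(L+m))$. We have $L+m\le2cn$. Taking $c\le\gamma/(4C_3)$, we conclude that

$$|(W_0q_0)(e^{\iota\omega})|\le e^{-\gamma n/2}\qquad\text{for all }\omega\in E\setminus U.\tag{12}$$

The function $W_0q_0/z^m$ does not depend on $\omega$. It equals one at infinity and is bounded by $2^mM\le e^{L+m}$ on $|z|\ge1$. By (9), the inequality in (12) can hold only on a set of measure at most

$$\frac{2\pi(L+m)}{\gamma n/2}\le\frac{8\pi c}{\gamma}.$$

Taking also $c\le\gamma\eta/(16\pi)$, we see that $E$ is contained in a set of measure at most $\eta$. ∎

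**Remark 2.** Suppose that the first $N-1$ stages are stabilised by *any* static law independent of $\omega$, and that the oscillator is then added by (3). By (4), Theorem 3 applies with $m=2$, whatever $H_N$ is. (If $cn<2$, the bound exceeds one and is trivial.) The theorem also covers designs that look ahead. Final stages with up to $cn$ states in total may be merged and designed with knowledge of $\omega$.

### B. Gains Chosen with Full Knowledge of the Cascade

Theorem 3 leaves open the possibility of optimising all the gains together. For scalar stages this can fail too. The reason is that (4) then makes every closed-loop eigenvalue real.

**Assumption 2.** All stages are scalar, with $(A_i,B_i)=(a_i,b_i)$ and $a_N=1$. For some $\alpha\in(0,1/2]$ and some $n$ with $\alpha N\le n<N$,

$$|a_i|\le1-\alpha\quad(i<N),\qquad a_i\le-\alpha\quad(i\le n).$$

**Theorem 4.** *Suppose that Assumption 2 holds. There is $c>0$, depending only on $\alpha$, such that every static law with $m$ non-real closed-loop eigenvalues satisfies*

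$$\varrho(\theta,K)\le32e^{(m-cN)/2}.$$

*In particular, every stage-by-stage forwarding law satisfies $\varrho(\theta,K)\le32e^{-cN/2}$.*

*Proof.* Assume that $\varrho(\theta,K)>0$, and define $M=e^L$ by $\varrho(\theta,K)=32M^{-1/2}$. Then $L\ge1$, and we must show that $L+m\ge cN$. Let $\mu_1,\dots,\mu_N$ be the roots of $p$.

*(Power sums.)* For $|z|>1$,

$$\log S_0(z)=\sum_{k\ge1}\frac{\sum_j\mu_j^k-\sum_ja_j^k}{k\,z^k}.$$

By (6), the real part of this series is at most $L$. Carathéodory's coefficient inequality then bounds each coefficient by $2L$. Put $\mu_j'=\mu_j$ if $\mu_j$ is real, and $\mu_j'=0$ otherwise. It follows that

$$\Big|\sum_j(\mu_j')^k-\sum_ja_j^k\Big|\le2kL+m\qquad(k\ge1).\tag{13}$$

*(Comparison of $p$ with $hg$.)* Let $\tau=1-\alpha/2$ and $\mathcal W=\{w:|w|=\tau\}\cup\{-1\}$. For $w\in\mathcal W$, put

$$\varphi(x)=\log\max(|w-x|,\alpha/2).$$

On the closed unit disc, $\varphi$ is $(2/\alpha)$-Lipschitz and $|\varphi|\le\Lambda:=\log(2/\alpha)$. Since $|w-a_i|\ge\alpha/2$ for $i<N$,

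$$\log|p(w)|\le\sum_j\varphi(\mu_j')+2\Lambda m,\qquad\sum_j\varphi(a_j)\le\log|(hg)(w)|+\Lambda.$$

Consider the Bernstein polynomial

$$\sum_{i=0}^{\ell}\varphi\Big(\frac{2i}{\ell}-1\Big)\binom{\ell}{i}\Big(\frac{1+x}2\Big)^i\Big(\frac{1-x}2\Big)^{\ell-i}.$$

For $x\in[-1,1]$, it is the expectation of $\varphi$ at a random point with mean $x$ and variance at most $1/\ell$. It is therefore within $2/(\alpha\sqrt\ell)$ of $\varphi(x)$. Its monomial coefficients have absolute sum at most $2^\ell\Lambda$. All $\mu_j'$ and $a_j$ lie in $[-1,1]$, so (13) gives

$$\sum_j\varphi(\mu_j')-\sum_j\varphi(a_j)\le\frac{4N}{\alpha\sqrt\ell}+2^\ell\Lambda(2\ell L+m).$$

Fix $\ell$ such that $4/(\alpha\sqrt\ell)\le\alpha^2/8$. For a constant $C$ depending only on $\alpha$, we obtain

$$|p(w)/g(w)|\le|h(w)|\exp\big(\alpha^2N/8+C(L+m)\big).$$

For $i\le n$ and $w\in\mathcal W$, the sign condition on $a_i$ gives $|w-a_i|\le(1-\alpha/4)(1-a_i)$. Hence $|h(w)|\le e^{-\alpha^2N/4}h(1)$, and

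$$\max_{\mathcal W}|p/g|\le h(1)\exp\big(-\alpha^2N/8+C(L+m)\big).\tag{14}$$

*(A residue identity.)* By (5), the function $r_n(w)/\big(g(w)(w^2-1)\big)$ is $O(w^{-2})$ at infinity, so its residues sum to zero. Also, $p-r_n$ is divisible by $g(w)(w-1)$, and all roots of $g$ lie in $|w|<\tau$. Therefore

$$\frac{p(1)}{g(1)}=\frac{r_n(-1)}{g(-1)}-\frac1{\pi\iota}\oint_{|w|=\tau}\frac{p(w)\,dw}{g(w)(w^2-1)}.$$

By (6), $|r_n(-1)|\le M|p(-1)|$. Moreover, $2\tau/(1-\tau^2)\le2/\alpha$. Thus

$$|p(1)/g(1)|\le(M+2/\alpha)\max_{\mathcal W}|p/g|.$$

On the other hand, (7) gives $h(1)\le M^3|p(1)/g(1)|$. Together with (14), this yields

$$e^{\alpha^2N/8}\le M^3(M+2/\alpha)\,e^{C(L+m)}.$$

Taking logarithms and using $L\ge1$ gives $L+m\ge cN$. The last claim follows because (4) gives $m=0$. ∎

### C. Cascades That Tolerate Noise of Order $1/N$

We now construct cascades on which the loss is caused by forwarding alone. Both families have $N=2n+1$ stages. In each, the second group of $n$ stages undoes the amplification, relative to the terminal frequency, that the first group produces.

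*Family I* is scalar, with

$$(a_i,b_i)=\begin{cases}(-\tfrac12,\tfrac32),&i\le n,\\ (\tfrac12,\tfrac12),&n<i\le2n,\\ (1,1),&i=N.\end{cases}$$

It satisfies Assumption 2 with $\alpha=1/3$.

*Family II* has $A_i=B_i=\frac12$ for $i\le n$. With $\psi=[\,2\ \ {-1}\,]$, its remaining matrices are

$$A_i=\begin{bmatrix}0&0\\1&0\end{bmatrix}\ \ (n<i\le2n),\qquad A_N=\Omega,\qquad B_{n+1}=e_1,\qquad B_i=e_1\psi\ \ (i>n+1),$$

where $\omega\in[\pi/4,3\pi/4]$. It satisfies Assumption 1 with $G=1/(2z-1)$. Each intermediate stage has scalar transfer function $(2z-1)/z^2$.

**Theorem 5.** *(i) For Family I, the law $u=-\kappa x_N$ with $\kappa=1/(12n)$ has stability radius at least $1/(40n)$.*

*(ii) For Family II, the law $u=-\kappa e_1^\top\Omega^{2n+1}x_N$ with $\kappa=1/(100n)$ has stability radius at least $c_1/n$, where $c_1>0$ is an absolute constant.*

*Proof.* Throughout, $|z|\ge1$.

*(i)* The first $2n$ stages have transfer function $\Psi=(3/(4z^2-1))^n$. It satisfies $|\Psi|\le1$ and

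$$|1-\Psi|\le n\,\frac{4|z-1||z+1|}{|4z^2-1|}\le3n|z-1|.$$

Since $|z-1+\kappa|\ge\kappa$, we have $|z-1|\le2|z-1+\kappa|$. Thus $\kappa|1-\Psi|\le|z-1+\kappa|/2$, and

$$|z-1+\kappa\Psi|\ge\kappa/2.\tag{15}$$

Perturb the cascade by at most $\varepsilon=1/(40n)$. The first $2n$ stages remain Schur. For these stages $|b_i|\ge1/2$ and $|z-a_i|\ge1/2$, so each transfer function changes by a relative amount at most $2\varepsilon/(1-2\varepsilon)\le3\varepsilon$. Hence the perturbed characteristic function $z-a_N'+\kappa b_N'\Psi'$ differs from the one in (15) by at most

$$\varepsilon+\kappa(e^{7n\varepsilon}-1)=\kappa\,(0.3+e^{0.175}-1)<\kappa/2.$$

It therefore has no zero in $|z|\ge1$.

*(ii)* Put $Z=(I-\kappa e_1e_1^\top)\Omega$, which is a contraction. For real $v$, let $y=\Omega v$ and

$$y'=e_1^\top\Omega Zv=(1-\kappa)y_1\cos\omega-y_2\sin\omega.$$

Then $\|Z^2v\|^2\le\|v\|^2-\kappa(y_1^2+y'^2)$. Since $\sin^2\omega\ge1/2$, we also have $\|v\|^2\le5(y_1^2+y'^2)$. Thus $\|Z^2\|\le1-\kappa/10$, and the Neumann series gives $\|(zI-Z)^{-1}\|\le20/\kappa$.

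Since $B_N\Phi_{2n}=z^{-2n}e_1$, the nominal characteristic matrix of the last stage is

$$\Delta(z)=zI-\Omega+\kappa e_1e_1^\top\Omega\,(\Omega/z)^{2n}.$$

Telescoping $(\Omega/z)^{2n}-I$ gives, for complex $v$,

$$\|\Delta v-(zI-Z)v\|\le2n\kappa\|(zI-\Omega)v\|\le\tfrac1{50}\big(\|(zI-Z)v\|+\kappa\|v\|\big)\le\tfrac12\|(zI-Z)v\|.$$

Hence $\|\Delta(z)v\|\ge\kappa\|v\|/40$.

Now perturb the cascade by at most $\varepsilon=c_1/n$, with $c_1$ small. All implied constants below are absolute. The first $2n$ stages remain Schur. For $|z|=1$ and $i\le2n$, write $(zI-A_i)^{-1}B_i=\xi_i\psi_{i-1}$, where $\psi_i=1$ for $i\le n$ and $\psi_i=\psi$ otherwise. Then

$$\|\xi_i\|\le2,\qquad|\psi_i\xi_i|\ge\tfrac13,\qquad\prod_{i\le2n}\psi_i\xi_i=z^{-2n}.$$

The perturbation changes each matrix $\xi_i\psi_{i-1}$ by $O(\varepsilon)$. Put $\Phi_0'=1$ and $\sigma_i=\psi_i\Phi_i'$. If $\|\Phi_{i-1}'\|\le10|\sigma_{i-1}|$, then

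$$\Phi_i'=\sigma_{i-1}(\xi_i+O(\varepsilon)),\qquad\sigma_i=\sigma_{i-1}\psi_i\xi_i\,(1+O(\varepsilon)),$$

and so $\|\Phi_i'\|\le10|\sigma_i|$. By induction, $B_N'\Phi_{2n}'=z^{-2n}e_1+O(n\varepsilon)$ on the unit circle. The maximum principle extends this estimate to $|z|\ge1$.

The perturbed closed-loop polynomial is

$$\det(zI-A_N'-B_N'\Phi_{2n}'K_N)\prod_{i<N}\det(zI-A_i').$$

Because $\|K_N\|=\kappa$, the first matrix is $\Delta(z)+O(\varepsilon)$. It is invertible on $|z|\ge1$ when $c_1$ is small enough. ∎

We can now state the separation in terms of data.

**Corollary 6.** *(i) For Family I, there is an absolute $c>0$ such that no stage-by-stage forwarding law tolerates noise above $32e^{-cN}$ on any normalised noise-free record. There is such a record with two samples on which the law of Theorem 5(i) tolerates every $\varepsilon<1/(480n)$.*

*(ii) For Family II and every $\eta>0$, there is $c_\eta>0$ such that the following holds. Fix a stabilising static law for the first $N-1$ stages, independent of $\omega$. For all $\omega$ outside a set of measure at most $\eta$, no completion of this law by (3) tolerates noise above $32e^{-c_\eta N}$ on any normalised noise-free record. For every $\omega\in[\pi/4,3\pi/4]$, there is such a record, made of three runs of five samples, on which the law of Theorem 5(ii) tolerates noise $c_2/N$, with $c_2>0$ absolute.*

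*Proof.* The negative statements follow from Lemma 1(i), Theorem 4 and Remark 2. In (ii), we apply Theorem 3 to the set of frequencies at which some completion violates the bound, selecting one such completion at each. For the positive statements, Lemma 1(ii) and Theorem 5 reduce the task to finding records with bounded $\beta$.

*(i)* For $0\le i\le N$, take $x_i(0)=2/3$ if $i$ is even and $x_i(0)=0$ otherwise. Take $u(1)=0$. Up to a swap of rows,

$$D_i=\frac23\begin{bmatrix}1&a\\0&b\end{bmatrix},\qquad|a|\le\tfrac12,\quad\tfrac12\le b\le\tfrac32.$$

The record is normalised, and $\beta=6$ is admissible.

*(ii)* In run $j\in\{0,1,2\}$, for $0\le i\le N$, take $x_i(0)=e_1$ if $i\equiv j\pmod 3$ and $x_i(0)=0$ otherwise. For scalar signals, $e_1=1$. Take $u(k)=0$ for $k\ge1$. All entries of all $D_i$ are at most $5^4$ in modulus. The first two columns of $D_1$ in run $0$ form a fixed invertible matrix.

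For $i\ge2$, consider the run with $j\equiv i-2$. Stages $i-1$ and $i$ start at rest, and the scalar signal driving this pair starts at $1$ or $2$. Let $d'\le4$ be the dimension of the pair. Its states at times $1,\dots,d'$ form its controllability matrix multiplied by a triangular Toeplitz matrix, which has bounded entries and diagonal $1$ or $2$.

The pair is controllable, since each stage is controllable and the only possible zero, $1/2$, is not a pole of a following stage. There are finitely many types of pair, and $\omega$ ranges over a compact interval. Hence the $D_i$ have uniformly bounded right inverses. Scaling the experiment by $5^{-4}$ normalises it. ∎

**Remark 3.** Running these experiments under process noise of size $\varepsilon$ changes each $D_i$ by $O(\varepsilon)$. By Lemma 1(ii), the positive statements therefore hold on every such noisy record as well, with smaller constants.

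### D. Sharpness of the Separation

For Family I, neither side of the comparison can be improved by much.

**Theorem 7.** *For Family I, some stage-by-stage forwarding law has stability radius at least $50^{-N}$. Every static law has stability radius $O((\log N)/N)$.*

*Proof.* In (3), assign each new eigenvalue to $0$. The spectra are disjoint at each step because $a_i\ne0$. The scalar $\Upsilon_{i-1}\bar B_{i-1}$ is nonzero because the cascade is controllable. The resulting law satisfies

$$z^N=\prod_l(z-a_l)-\sum_iK_i\,b_1\cdots b_i\prod_{l>i}(z-a_l).\tag{16}$$

Thus $-K_ib_1\cdots b_i$ is the divided difference of $z^N$ at $a_i,\dots,a_N$, whose modulus is at most $\binom Ni\le2^N$. Hence $|K_i|\le4^N$. On $|z|=1$, a perturbation of size $\varepsilon\le1$ changes the right-hand side of (16) by at most $(N+1)4^NN3^{N-1}\varepsilon\le48^N\varepsilon$. Rouché's theorem proves the first claim.

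Now let $K$ be any static law and let $0<\varepsilon<\varrho(\theta,K)$. Replace $a_N$ by $1+\varepsilon/2$, and call the closed-loop matrix $F$. Stability survives a further change of $a_N$ by at most $\varepsilon/2$. By the matrix determinant lemma,

$$f(w)=\tfrac\varepsilon2\,e_N^\top(w^{-1}I-F)^{-1}e_N$$

omits the two rays in the proof of Lemma 2, and so it satisfies (8). Feedback from stage $N$ takes $N$ steps to return to that stage. The coefficient of $w^N$ in $f$ is therefore $\frac\varepsilon2(1+\frac\varepsilon2)^{N-1}$. Cauchy's estimate on $|w|=N/(N+1)$ bounds it by $e(N+1)$. This forces $\varepsilon=O((\log N)/N)$. ∎

### E. Numerical Example

The constants in Theorems 3 and 4 have not been optimised and are small. For the most natural forwarding design, the loss can be computed directly and appears at moderate $N$.

In Family I, merge the $2n$ stable stages and apply no feedback to them in the first step. Then $\Upsilon\bar B=-\Psi(1)=-1$, and (1) becomes

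$$u=-\kappa\,(x_N-\Upsilon x_{1:2n}),\qquad0<\kappa<2.\tag{17}$$

For $\kappa=1/(12n)$, this differs from the law of Theorem 5(i) only by the Sylvester term.

Here $p=hg\,(z-1+\kappa)$, and (5) gives $r_n=\kappa h(1)g$. Hence $|r_n(-1)/p(-1)|=\kappa3^n/(2-\kappa)$. A change of at most $3^{-n}/\kappa$ in $b_{n+1}$ therefore places an eigenvalue at $-1$.

If $\kappa\le1/2$, dividing all stage matrices by $1-\kappa$ moves the cascade by at most $4\kappa$ and places an eigenvalue at $1$. Combining the two bounds, the radius of (17) is at most $2\cdot3^{-n/2}$ for every $\kappa$. The table evaluates these bounds on the stability radius.

| $N$ | Without the Sylvester term, $\kappa=1/(12n)$ | Law (17), same $\kappa$ | Law (17), any $\kappa$ |
|---|---|---|---|
| 41 | $\ge1.25\cdot10^{-3}$ | $\le6.9\cdot10^{-8}$ | $\le3.4\cdot10^{-5}$ |
| 101 | $\ge5\cdot10^{-4}$ | $\le8.4\cdot10^{-22}$ | $\le2.4\cdot10^{-12}$ |

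## V. Conclusion

Forwarding adds a stage without moving the eigenvalues already assigned. We have shown that this restriction can cost an exponential factor in noise tolerance, relative to a static law that is equally economical in data. On the classes considered, robust static designs must let a number of eigenvalues proportional to $n$ depend on the last stage (Theorem 3), or make a positive fraction of the eigenvalues non-real (Theorem 4).

The results concern single-input cascades and worst-case noise, with the last stage uncertain like the others. The robust laws are specific to our examples, and we do not claim that the unstructured design of [6] finds them. A general design from $O(1)$ samples that comes within a polynomial factor of the best static law remains to be found.
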